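\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate]{label={\upshape(\roman*)}}
\usepackage{hyperref}

\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\NN}{\mathcal{NN}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}

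\begin{document}

\title[]{Universal approximation with prescribed weight directions over non-compact convex domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask which directions of the weight vectors a single-hidden-layer neural network needs in order to be universal in weighted $C^k$-spaces and weighted Sobolev spaces over a given unbounded domain. On bounded domains the answer is the theorem of Vostrecov and Kreines, and it does not depend on the domain. We obtain necessary and sufficient conditions for every convex planar domain bounded by a polygon or a conic: a M\"untz-type condition with exponent $1/2$ on a half-strip, infinite Beurling--Malliavin density on a strip and inside a parabola, a Beurling--Carleson condition on a half-plane, and a mixed Blaschke--Carleson condition on a sector. The conditions are the same for all non-polynomial activation functions, orders of differentiability, and polynomial weights. In every dimension, we solve the problem on cylinders and paraboloids, and for symmetric sets of directions on half-spaces, slabs, and circular cones. We also show that in dimension three the answer can depend on the exponent of the weight. By duality, our criteria are sharp Cram\'er--Wold theorems for distributions with unbounded support.
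\end{abstract}

\maketitle

\section{Introduction}
\label{SecIntro}

An artificial neuron, as conceived by McCulloch and Pitts~\cite{MP}, applies an activation function to an affine function of its input. It therefore varies only in the direction of its weight vector. Following Cybenko~\cite{Cyb}, Leshno et al.~\cite{LLPS} proved that linear combinations of neurons with a continuous non-polynomial activation function approximate every continuous function on a compact set. Very few directions are needed for this universal approximation theorem (UAT). By Vostrecov and Kreines~\cite{VK}, a set of directions suffices if and only if no non-zero homogeneous polynomial vanishes on it (see also Lin and Pinkus~\cite{LP} and Pinkus~\cite{Pin}). In the plane, every infinite set of directions will do.

More recently, UATs have been proven over non-compact domains, e.g., by Cuchiero et al.~\cite{CST}, van Nuland~\cite{vN}, Neufeld and Schmocker~\cite{NS}, and Schmocker and Teichmann~\cite{ST}. Our starting point is \cite[Theorem~2.7]{NS}, which covers polynomially weighted $C^k$-spaces and Sobolev spaces over a possibly unbounded set $U \subseteq \R^m$. The shape of $U$ plays no role there, because all weight vectors are allowed and the result is deduced from the case $U = \R^m$. This leads to the following question: \emph{which directions does a given unbounded domain actually need?}

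In this paper, we answer this question for all convex planar domains bounded by a polygon or a conic, and for several families of domains in higher dimension. The answer depends strongly on the domain. For instance, neurons of the form $\rho(\lambda(x+n^\sigma y)-b)$, with $n \in \N$ and $\lambda,b \in \R$, are universal on the half-strip $(0,\infty) \times (0,1)$ if and only if $\sigma \leq 2$, inside the parabola $\{x>y^2\}$ if and only if $\sigma<1$, and on the half-plane $\{y>0\}$ for no $\sigma>0$. On the other hand, our criteria depend neither on the activation function nor on the function space. To prove them, we reduce each domain to a problem about zero sets of holomorphic functions, where we can use the theorems of Carleson~\cite{Car}, Taylor and Williams~\cite{TW}, Nelson~\cite{Nel}, and Beurling and Malliavin~\cite{BM}, or, for thin domains, an explicit infinite product. Whenever a criterion fails, we construct a single Schwartz function on the domain that is orthogonal to all the networks in question.

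The dual problem asks which one-dimensional projections determine a measure, and goes back to Cram\'er and Wold~\cite{CW} and R\'enyi~\cite{Ren}. B\'elisle et al.~\cite{BMR} and Cuesta-Albertos et al.~\cite{CFR} obtained sharp results under Carleman's moment condition, where the criterion is again algebraic. Gr\"ochenig and Jaming~\cite{GJ} considered measures carried by a quadratic hypersurface, and Boman and Lindskog~\cite{BL} measures on a cone with exterior data in all directions. The closest work we know of is due to Gaillac and Gautier~\cite[Section~3.3]{GG}, who gave sufficient conditions when one coordinate is unrestricted and the others are bounded or have light tails. Our conditions are necessary and sufficient, and they use only the support together with a moment of arbitrarily small positive order.

\subsection{Outline}

Section~\ref{SecPlane} introduces networks with prescribed directions and states the results in the plane. Section~\ref{SecHigh} treats higher dimensions. The proofs are collected in Section~\ref{SecProofs}.

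\subsection{Notation}

A \emph{convex domain} is a non-empty open convex set $U \subseteq \R^m$, where $m \geq 2$. Its \emph{recession cone} is $\{v \in \R^m: U+v \subseteq U\}$. We write points as $u=(x,y) \in \R \times \R^{m-1}$ and denote by $B_R$ the closed ball of radius $R$ around zero. Moreover, $\DD$ is the open unit disc, $\HH := \{z \in \mathbb{C}: \re z>0\}$, and $\asymp$ denotes equality up to positive multiplicative constants.

Let $\PP^{m-1}$ be the set of lines $[a]$ through the origin of $\R^m$. For $A \subseteq \PP^{m-1}$, we denote by $\R A \subseteq \R^m$ the union of the lines in $A$, and by
\[
\Lambda_A := \{t \in \R^{m-1}: [(1,t)] \in A\}
\]
its set of \emph{slopes}. We identify $\PP^1$ with $\R/\pi\mathbb{Z}$ through $\theta \mapsto [(\cos\theta,\sin\theta)]$.

For $k \in \N_0$ and $\gamma>0$, we follow \cite{NS} and use the norm
\[
\Vert f \Vert_{C^k_{pol,\gamma}(U;\R^d)} := \max_{|\alpha| \leq k} \sup_{u \in U} \frac{\Vert \partial_\alpha f(u) \Vert}{(1+\Vert u \Vert)^\gamma}.
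\]
The space $C^k_b(\R^m;\R^d)$ consists of the functions whose derivatives of order $0,\dots,k$ are continuous and bounded, and $\overline{C^k_b(\R^m;\R^d)}^\gamma$ is its closure in this norm. We omit $\R^d$ if $d=1$.

For closed $K \subseteq \R^m$, let $\M_\gamma(K)$ be the space of complex Borel measures $\eta$ on $K$ with $\int (1+\Vert u \Vert)^\gamma |\eta|(du)<\infty$. We set $\widehat{\eta}(\xi) := \int e^{-\ii \xi^\top u} \eta(du)$ and denote by $\eta_a$ the image of $\eta$ under $u \mapsto a^\top u$. An integrable function $g$ is identified with the measure $g(u)du$.

\section{Universal sets of directions}
\label{SecPlane}

We prescribe the directions of the weight vectors and leave their lengths, the biases, and the readouts free.

\begin{definition}
For a non-empty set $A \subseteq \PP^{m-1}$ and a continuous function $\rho: \R \to \R$, we denote by $\NN^{\rho,A}_{U,d}$ the set of neural networks
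\[
U \ni u \quad \mapsto \quad \sum_{n=1}^N c_n \rho\big(a_n^\top u-b_n\big) \in \R^d
\]
with $N \in \N$, $a_n \in \R A$, $b_n \in \R$, and $c_n \in \R^d$.
\end{definition}

We work in the function spaces of \cite[Assumption~2.3]{NS}, which is condition (i) below. Condition (ii) says that the norm does not discount the far part of $U$ faster than polynomially.

\begin{assumption}
\label{Ass}
For a convex domain $U \subseteq \R^m$, $k \in \N_0$, and $\gamma>0$, let $X$ be a Banach space of (equivalence classes of) measurable functions $f: U \to \R^d$ with the following properties.
\begin{enumerate}
\item Restriction to $U$ maps $(C^k_b(\R^m;\R^d),\Vert \cdot \Vert_{C^k_{pol,\gamma}(\R^m;\R^d)})$ continuously onto a dense subspace of $X$.
\item There are $\beta,C>0$ such that $\int_U \Vert f(u) \Vert (1+\Vert u \Vert)^{-\beta} du \leq C \Vert f \Vert_X$ for all $f \in X$.
\end{enumerate}
\end{assumption}

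Under this assumption, $\NN^{\rho,A}_{U,d} \subseteq X$ for every $\rho \in \overline{C^k_b(\R)}^\gamma$, by \cite[Lemma~2.5]{NS}.

\begin{example}
The following spaces satisfy Assumption~\ref{Ass}.
\begin{enumerate}[label={\upshape(\alph*)}]
\item The closure $C^k_\gamma(U;\R^d)$ of $\{f\vert_U: f \in C^k_b(\R^m;\R^d)\}$ in the norm $\Vert \cdot \Vert_{C^k_{pol,\gamma}(U;\R^d)}$.
\item The spaces $L^p(U,w;\R^d)$ and $W^{k,p}(U,w;\R^d)$ with $p \in [1,\infty)$ and $w(u) = (1+\Vert u \Vert)^{-s}$, $s>m+\gamma p$. Here (i) is \cite[Example~2.6]{NS}, and (ii) is H\"older's inequality.
\end{enumerate}
\end{example}

\begin{definition}
Let $U \subseteq \R^m$ be a convex domain and let $A \subseteq \PP^{m-1}$ be non-empty.
\begin{enumerate}
\item $A$ is \emph{universal for $U$} if $\NN^{\rho,A}_{U,d}$ is dense in $X$ for all $d,k,\gamma$, all $X$ satisfying Assumption~\ref{Ass}, and all non-polynomial $\rho \in \overline{C^k_b(\R)}^\gamma$.
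\item $A$ is \emph{deficient for $U$} if there is a real Schwartz function $g \neq 0$, supported in $\overline{U}$, such that $g_a=0$ for all $a \in \R A$.
\end{enumerate}
\end{definition}

If $A$ is deficient, then $f \mapsto \int_U f_1(u) g(u) du$ is a non-zero continuous functional on $X$ that vanishes on $\NN^{\rho,A}_{U,d}$. Hence, density fails for \emph{every} choice of $X$ and $\rho$. The two notions are thus opposite extremes, and part of our results is that there is often nothing in between.

\subsection{Polygons and conics}

Let $U \subseteq \R^2$ be a convex domain with recession cone $C$. The directions in which a neuron is constant along some ray in $U$ form the set
\[
J := \big\{[a] \in \PP^1: a^\top v=0 \text{ for some } v \in C \setminus \{0\}\big\},
\]
which is empty, a point, a closed arc, or all of $\PP^1$. We put $\delta(\theta) := \dist(\theta,\partial J)$, with $\delta := 1$ if $\partial J=\emptyset$, and define
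\begin{equation}
\label{EqE}
E_U(A) := \sum_{\theta \in A \setminus J} \sqrt{\delta(\theta)} + \int_J \log^+ \frac{1}{\dist(\theta,A)} \, \frac{d\theta}{\sqrt{\delta(\theta)}} \in [0,\infty].
\end{equation}
Moreover, the \emph{Beurling--Malliavin density} $D_{BM}(\Lambda)$ of $\Lambda \subseteq \R$ is the supremum of all $D \geq 0$ for which there are disjoint bounded intervals $(I_n)_{n \in \N}$ with
\[
\sum_{n} \frac{|I_n|^2}{1+\dist(0,I_n)^2} = \infty \qquad \text{and} \qquad \#(\Lambda \cap I_n) \geq D |I_n| \text{ for all } n.
\]
If $\Lambda$ has an accumulation point in $\R$, we set $D_{BM}(\Lambda) := \infty$.

\begin{theorem}
\label{ThmPlane}
Let $U \subseteq \R^2$ be a convex domain with recession cone $C$, and let $A \subseteq \PP^1$ be non-empty. In each of the following cases, $A$ is universal for $U$ if the stated condition holds, and deficient for $U$ otherwise.
\begin{enumerate}
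\item If $U=\R^2$, the condition is that $A$ is dense in $\PP^1$.
\item If $U=\R \times (0,1)$ or $U=\{x>y^2\}$, the condition is $D_{BM}(\Lambda_A)=\infty$.
\item Let $C$ be neither a line nor $\R^2$. Assume that $U$ has finite Hausdorff distance from $C$, or that $A$ has no accumulation point in $\partial J$. Then the condition is $E_U(A)=\infty$.
\end{enumerate}
\end{theorem}

Up to an affine change of variables, Theorem~\ref{ThmPlane} covers arbitrary sets of directions on every convex polygon, bounded or not, and on the inside of every ellipse, parabola, and branch of a hyperbola. The proof is given in Section~\ref{SecProofPlane}.

\begin{example}
\label{ExTable}
Let $\Lambda := \Lambda_A$ be non-empty and put $\ell(t) := \log^+(1/\dist(t,\Lambda))$. Then Theorem~\ref{ThmPlane} reads as follows.
\begin{center}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{ll|l}
Domain & $U$ & $A$ is universal if and only if \\ \hline
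Bounded & & $\Lambda$ is infinite \\ \hline
Half-strip & $(0,\infty) \times (0,1)$ & $\sum_{t \in \Lambda} (1+|t|)^{-1/2} = \infty$ \\ \hline
Strip & $\R \times (0,1)$ & $D_{BM}(\Lambda)=\infty$ \\ \hline
Parabola & $\{x>y^2\}$ & $D_{BM}(\Lambda)=\infty$ \\ \hline
Quadrant & $(0,\infty)^2$ & $\sum_{t \in \Lambda,\, t>0} \frac{\sqrt{t}}{1+t} + \int_{-\infty}^0 \frac{\ell(t)}{\sqrt{|t|}(1+|t|)} dt = \infty$ \\ \hline
Half-plane & $\R \times (0,\infty)$ & $\int_{\R} \frac{\ell(t)}{1+t^2} dt = \infty$ \\ \hline
Plane & $\R^2$ & $\Lambda$ is dense in $\R$ \\ \hline
\end{tabular}
\end{center}
For $\sigma>0$, the slopes $\{n^\sigma: n \in \N\}$ are universal for the half-strip and the quadrant exactly if $\sigma \leq 2$, and for the strip and the parabola exactly if $\sigma<1$. The slopes $\{(\log n)^\sigma: n \in \N\}$ are universal for the half-plane exactly if $\sigma \leq 1$, whereas the middle-third Cantor set is deficient there.
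\end{example}

\subsection{Thin domains}

For other convex planar domains, Theorem~\ref{ThmPlane} leaves open only those sets $A$ that accumulate at one of the at most two points of $\partial J$. The next result locates the threshold at this point for symmetric domains whose recession cone is a ray. It is proven in Section~\ref{SecProofThin}.

\begin{theorem}
\label{ThmThin}
Let $U \subseteq \R^2$ be a convex domain that contains $0$, is symmetric under $y \mapsto -y$, and has recession cone $[0,\infty) \times \{0\}$. Assume that $h(t) := \sup_{(x,y) \in U} (-x-ty)$ satisfies $h(2t) \leq D h(t)$ for some $D \geq 1$ and all $t \in \R$.
\begin{enumerate}
\item If $\limsup_{T \to \infty} \#(\Lambda_A \cap [-T,T])/\sqrt{h(T)} = \infty$, then $A$ is universal for $U$.
\item If $\sum_{t \in \Lambda_A} h(t)^{-1/2}<\infty$, then $A$ is deficient for $U$.
\end{enumerate}
\end{theorem}

\begin{remark}
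On $\{x>|y|^p-1\}$ with $p>1$, we have $h(t) \asymp (1+|t|)^{p/(p-1)}$. Hence, the slopes $\{n^\sigma\}$ are universal if $\sigma<2-2/p$ and deficient if $\sigma>2-2/p$. We do not have an exact criterion for all thin domains. However, the gap between (i) and (ii) cannot be closed in terms of the size of the numbers $h(t)$ alone: both $t_n=n^2$ on a half-strip and $t_n=n$ inside a parabola give $h(t_n) \asymp n^2$, and the first set is universal while the second is deficient.
\end{remark}

Each of our criteria, including those of Section~\ref{SecHigh}, is also a Cram\'er--Wold theorem.

\begin{corollary}
\label{CorCW}
Let $U \subseteq \R^m$ be a convex domain. If $A$ is universal for $U$, then two probability measures on $\overline{U}$ with a finite moment of some positive order coincide as soon as their projections in the directions of $A$ do. If $A$ is deficient for $U$, then there are two mutually singular probability measures on $\overline{U}$ with finite moments of all orders and equal projections in the directions of $A$.
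\end{corollary}

\begin{remark}
Theorem~\ref{ThmPlane} relates to earlier results as follows.
\begin{enumerate}
\item For $A=\PP^1$, the conclusion is \cite[Theorem~2.7]{NS}. We use the one-dimensional discriminatory property from that paper in our proof.
\item The first row of the table is the theorem of Vostrecov and Kreines~\cite{VK}, and the last row is well known in its dual form (see \cite{BMR}).
\item On the strip, Gaillac and Gautier~\cite[Section~3.3]{GG} showed that the projections determine a probability measure if $\limsup_{T \to \infty} \#(\Lambda \cap [-T,T])/T=\infty$. This is not necessary. If $\Lambda$ consists of $\lceil 2^n n^{-1/3} \rceil$ points in $[2^n,2^n(1+n^{-1/2}))$ for each $n$, then the quotient tends to zero, but $D_{BM}(\Lambda)=\infty$. As in \cite{GG}, our uniqueness proof on the strip uses no moments.
\end{enumerate}
The new content of the table is therefore its five middle rows.
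\end{remark}

\section{Higher dimensions}
\label{SecHigh}

We call a function on $\R^{m-1}$ \emph{band-limited} if it is the Fourier transform of a smooth compactly supported function. On cylinders and paraboloids, these functions take over the role that polynomials play on bounded domains. The results of this section are proven in Section~\ref{SecProofHigh}.

\begin{theorem}
\label{ThmCyl}
Let $m \geq 2$, and let $U$ be the cylinder $\{\Vert y \Vert<1\}$ or the paraboloid $\{x>\Vert y \Vert^2\}$. Then a non-empty set $A \subseteq \PP^{m-1}$ is deficient for $U$ if some non-zero band-limited function vanishes on $\Lambda_A$, and universal for $U$ otherwise.
\end{theorem}

Next, all planar criteria carry over to domains of revolution, provided that only the angle between the weight vectors and the axis is prescribed.

\begin{theorem}
\label{ThmRev}
Let the convex domain $V \subseteq \R^2$ and the non-empty set $A_0 \subseteq \PP^1$ be symmetric under $y \mapsto -y$. For $m \geq 3$, put
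\[
U := \{(x,y) \in \R^m: (x,\Vert y \Vert) \in V\}, \qquad A := \{[(a_1,a')] \in \PP^{m-1}: [(a_1,\Vert a' \Vert)] \in A_0\}.
\]
If $A_0$ is universal for $V$, then $A$ is universal for $U$. If $A_0$ is deficient for $V$, then $A$ is deficient for $U$.
\end{theorem}

\begin{example}
Interpret $x$ as time, and consider neurons $\rho(a^\top y-c\Vert a \Vert x-b)$, $a \in \R^{m-1}$, that travel with a speed $c$ from a non-empty set $S \subseteq [0,\infty)$. They are universal on the slab $(0,T) \times \R^{m-1}$ if and only if $D_{BM}(S \cup (-S))=\infty$. They are universal on the half-space $(0,\infty) \times \R^{m-1}$ if and only if
\[
\int_0^\infty \log^+ \frac{1}{\dist(c,S)} \, \frac{dc}{1+c^2} = \infty.
\]
\end{example}

\begin{corollary}
\label{CorOrthant}
Let $U=(0,\infty)^m$ and $A=\{[(1,t)]: t \in \Lambda_2 \times \dots \times \Lambda_m\}$ with non-empty sets $\Lambda_i \subseteq (0,\infty)$. Then $A$ is universal for $U$ if $\sum_{t \in \Lambda_i} \sqrt{t}/(1+t)=\infty$ for every $i$, and deficient for $U$ otherwise.
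\end{corollary}

Finally, the dichotomy between universal and deficient sets fails for general sets of directions in dimension three, even on a polyhedron.

\begin{proposition}
\label{PropGamma}
Let $U=\R^2 \times (0,1)$, let $\phi \in C^2(\R)$ be of class $C^3$ on no interval, and let $A=\{[(1,s,\phi(s))]: s \in \R\}$. Let $\rho$ be continuous, bounded, and non-constant. Then $\NN^{\rho,A}_{U,1}$ is dense in $C^0_\gamma(U)$ for $\gamma \geq 3$, but not for $\gamma \in (0,1)$.
\end{proposition}

\section{Proofs}
\label{SecProofs}

\subsection{Reduction to invisible measures}

We call a finite complex measure $\eta$ \emph{$A$-invisible} if $\eta_a=0$ for all $a \in \R A$, or equivalently if $\widehat{\eta}=0$ on $\R A$. In this case, $\int F(a^\top u) \eta(du)=0$ whenever $a \in \R A$ and the integrand is $|\eta|$-integrable. We will use the following elementary facts.

\begin{enumerate}[label={\upshape(F\arabic*)}]
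\item Invisibility is preserved by taking real and imaginary parts, by convolution with finite measures, and by the maps $u \mapsto cu+v$ with $c>0$. An invertible linear map $M$ sends $A$-invisible measures to $(M^{-\top}A)$-invisible ones.
\item If $u_0+B_r \subseteq U$, then convexity gives $c\overline{U}+B_R \subseteq (c+R/r)\overline{U}-(R/r)u_0$. Hence, any invisible measure on $c\overline{U}+B_R$ can be moved into $\overline{U}$ by (F1).
\item If some $A$-invisible measure $\eta \neq 0$ on $c\overline{U}+B_R$ has finite moments of all orders, then $A$ is deficient for $U$. Indeed, its convolution with a suitable test function is a non-zero Schwartz function, and (F1) and (F2) apply.
\item If $g \neq 0$ is a Schwartz function and $v \neq 0$, then $\partial_v g \neq 0$ has Fourier transform $\ii v^\top \xi \, \widehat{g}(\xi)$. Hence, when proving deficiency, we may ignore all directions that lie in finitely many hyperplanes. In particular, finite sets are deficient.
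\end{enumerate}

We also use two results of Neufeld and Schmocker. By \cite[Proposition~4.2]{NS}, every continuous linear functional on $\overline{C^k_b(\R^m)}^\gamma$ has the form $f \mapsto \sum_{|\alpha| \leq k} \int \partial_\alpha f \, d\mu_\alpha$ with real $\mu_\alpha \in \M_\gamma(\R^m)$. By \cite[Proposition~4.3]{NS}, if $\rho \in \overline{C^0_b(\R)}^\gamma$ is non-polynomial and a real $\nu \in \M_\gamma(\R)$ satisfies $\int \rho(\lambda s-b) \nu(ds)=0$ for all $\lambda,b \in \R$, then $\nu=0$.

\begin{proposition}
\label{PropDual}
Let $U \subseteq \R^m$ be a convex domain and let $\gamma>0$.
\begin{enumerate}
\item If $\M_\gamma(\overline{U})$ contains no non-zero $A$-invisible measure, then $\NN^{\rho,A}_{U,d}$ is dense in every $X$ satisfying Assumption~\ref{Ass} with this $\gamma$, for every non-polynomial $\rho \in \overline{C^k_b(\R)}^\gamma$.
\item Otherwise, $\NN^{\rho,A}_{U,1}$ is not dense in $C^0_\gamma(U)$ for any $\rho \in \overline{C^0_b(\R)}^\gamma$.
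\end{enumerate}
\end{proposition}
\begin{proof}
For (i), we adapt the mollification argument of \cite{NS} so as to keep track of the support. Suppose that a continuous functional $l \neq 0$ on $X$ vanishes on $\NN^{\rho,A}_{U,d}$. Since $\gamma>0$, cutting off and mollifying shows that $C^\infty_c(\R^m)$ is dense in $\overline{C^k_b(\R^m)}^\gamma$. By Assumption~\ref{Ass}, there are thus $e \in \R^d$ and $\chi \in C^\infty_c(\R^m)$ such that the continuous functional $T(f) := l(e f\vert_U)$ on $\overline{C^k_b(\R^m)}^\gamma$ satisfies $T(\chi) \neq 0$. We represent $T$ by measures $\mu_\alpha$ as above and define
\[
g(v) := T(\chi(\cdot-v)) = \sum_{|\alpha| \leq k} \int \partial_\alpha \chi(u-v) \mu_\alpha(du).
\]
Then $g$ is continuous, $g(0) \neq 0$, and $\int (1+\Vert v \Vert)^\gamma |g(v)| dv<\infty$. If $\supp \chi \subseteq B_R$ and $v \notin U+B_R$, then $\chi(\cdot-v)$ vanishes on $U$. Hence, $g$ is supported in $\overline{U}+B_R$.

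Now let $\varphi(u) := \rho(\lambda a^\top u-b)$ with $a \in \R A$ and $\lambda,b \in \R$. Fubini's theorem and the identity $\varphi * \partial_\alpha \chi = \partial_\alpha \varphi * \chi$ give
\[
\int \varphi(v) g(v) dv = \sum_{|\alpha| \leq k} \int (\partial_\alpha \varphi * \chi)(u) \mu_\alpha(du) = \int \chi(v) T(\varphi(\cdot-v)) dv = 0,
\]
because each $\varphi(\cdot-v)$ is a neuron with weight vector in $\R A$. By \cite[Proposition~4.3]{NS}, we obtain $g_a=0$. So $g \neq 0$ is $A$-invisible, which contradicts the hypothesis by (F2). The Hahn--Banach theorem now yields (i).

For (ii), the functions in $C^0_\gamma(U)$ extend continuously to $\overline{U}$. Integration against a non-zero real invisible measure in $\M_\gamma(\overline{U})$ is therefore a non-zero continuous functional that vanishes on the networks.
\end{proof}

Consequently, \emph{$A$ is universal for $U$ if and only if zero is the only $A$-invisible measure in $\bigcup_{\gamma>0} \M_\gamma(\overline{U})$.} Together with (F2), this gives a comparison principle.
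\begin{enumerate}[label={\upshape(F\arabic*)},start=5]
\item Let $U \subseteq cU'+B_R$. Then universal sets for $U'$ are universal for $U$, and deficient sets for $U$ are deficient for $U'$.
\end{enumerate}

Our constructions use the Stieltjes-type function $\Phi(z) := \exp(-z^{1/2}-z^{-1/2})$ on $\overline{\HH}$, with principal roots and $\Phi(0) := 0$. Since $\re z^{\pm 1/2} \geq |z|^{\pm 1/2}/\sqrt{2}$, we have
\begin{equation}
\label{EqPhi}
|\Phi^{(n)}(z)| \leq C_{n,N} \min(|z|,1/|z|)^N, \qquad z \in \overline{\HH} \setminus \{0\}, \quad n,N \in \N_0.
\end{equation}
Recall that, by the Paley--Wiener theorem, a Schwartz function $g$ on $\R$ is supported in $[0,\infty)$ if $\widehat{g}(\xi)=G(\ii\xi)$ for some $G$ that is bounded and continuous on $\overline{\HH}$ and holomorphic in $\HH$.

\subsection{Proof of results in Section~\ref{SecPlane}}

\subsubsection{Proof of Theorem~\ref{ThmThin}}
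\label{SecProofThin}

Finitely many directions can be made invisible by convolving differences of point masses, which is the classical switching construction of tomography. For infinitely many directions, we replace these differences by measures whose Fourier transforms behave like Blaschke factors.

\begin{lemma}
\label{LemmaFactor}
There are $R>0$ and a finite measure on $[0,R]$ whose Fourier transform $\psi$ satisfies $\psi(0)=0$, $|\psi| \leq 1$ on $\R$, and $|(\psi-1)^{(n)}(s)| \leq C_n (1+|s|)^{-n-1}$ for all $s \in \R$ and $n \in \N_0$.
\end{lemma}
\begin{proof}
Let $\chi$ be smooth with $\chi=1$ on $[0,1/2]$ and $\chi=0$ on $[1,\infty)$. We put $q_0(r) := e^{-r}$, $q(r) := e^{-r}\chi(r/R)$, and
\[
\psi(s) := 1+\int_0^\infty q'(r) e^{-\ii sr} dr, \qquad \psi_0(s) := 1+\int_0^\infty q_0'(r) e^{-\ii sr} dr = \frac{\ii s}{1+\ii s}.
\]
Then $\psi(0)=0$. Since $r^n q'(r)$ vanishes to order $n$ at zero, $n+1$ integrations by parts give the derivative bounds. Since $q-q_0$ vanishes near zero, two integrations by parts give
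\[
(1+s^2) |\psi(s)-\psi_0(s)| \leq \Vert (q-q_0)' \Vert_{L^1(0,\infty)} + \Vert (q-q_0)''' \Vert_{L^1(0,\infty)} \leq \tfrac{1}{2}
\]
for large $R$. As $|\psi_0(s)| = \big(1-\frac{1}{1+s^2}\big)^{1/2} \leq 1-\frac{1}{2(1+s^2)}$, it follows that $|\psi| \leq 1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmThin}]
If $u_n \in U$ and $\Vert u_n \Vert \to \infty$, then every limit point of $u_n/\Vert u_n \Vert$ lies in the recession cone. Hence, a linear form that is positive on the non-zero vectors of this cone is bounded below on $U$. In particular, $h$ is finite. It is also convex and even, thus non-decreasing on $[0,\infty)$. Moreover, $h(t) \geq c(1+|t|)$ for some $c>0$ because $0 \in U$, and $h$ grows at most polynomially because of the doubling condition.

For (i), suppose that $\eta$ is an $A$-invisible measure on $\overline{U}$ with total variation one. For $\lambda>0$, the function
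\[
F(\lambda,t) := \int e^{-\lambda(x+ty)} \eta(dx,dy)
\]
is entire in $t$, vanishes on $\Lambda_A$, and satisfies $|F(\lambda,t)| \leq e^{\lambda h(\re t)}$. As $\widehat{\eta} \not\equiv 0$, there is $t_0 \in \R$ with $\eta_{(1,t_0)} \neq 0$. The Laplace transform $G(\lambda) := \int e^{-\lambda(x+t_0y+h(t_0))} \eta(dx,dy)$ is then holomorphic and bounded by one in $\HH$, and $G(\lambda_0) \neq 0$ for some $\lambda_0>0$.

Let $T>|t_0|$ and $n(T) := \#(\Lambda_A \cap [-T,T])$. The points counted by $n(T)$ lie within distance $2T$ of $t_0$. Jensen's formula on the disc of radius $4T$ around $t_0$ therefore gives, for all $\lambda>0$,
\[
\log|G(\lambda)| \leq \log|F(\lambda,t_0)| \leq \lambda h(5T)-n(T)\log 2 \leq \lambda D^3 h(T)-n(T)\log 2.
\]
In particular, $n(T)<\infty$. For $\varepsilon \in (0,\lambda_0)$, the conformal map $\lambda \mapsto \sqrt{\lambda^2-\varepsilon^2}$ shows that the slit $(0,\varepsilon]$ has harmonic measure $\frac{2}{\pi}\arcsin(\varepsilon/\lambda_0) \geq \frac{2\varepsilon}{\pi\lambda_0}$ at $\lambda_0$ in $\HH \setminus (0,\varepsilon]$. By the two-constants theorem,
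\[
n(T)\log 2-\varepsilon D^3 h(T) \leq \frac{\pi\lambda_0}{2\varepsilon} \log\frac{1}{|G(\lambda_0)|}.
\]
Choosing $\varepsilon := h(T)^{-1/2}$ for large $T$, we obtain $n(T)=\mathcal{O}(\sqrt{h(T)})$. This contradicts the hypothesis and proves (i).

For (ii), the set $\Lambda_A$ is locally finite. By (F4), we may assume that $A=\{[(1,t_j)]: j \in \N\}$ with distinct $t_j$ satisfying $|t_j| \geq 1$. With $\psi$ from Lemma~\ref{LemmaFactor}, we put
\[
L_j := \sqrt{h(t_j)}, \qquad v_j := (1,-1/t_j), \qquad \psi_j(\xi) := \psi\big(L_j v_j^\top \xi\big), \qquad P_N := \prod_{j=1}^N \psi_j.
\]
Then $\sum_j 1/L_j<\infty$, and $\psi_j$ vanishes on the line $[(1,t_j)]$. Moreover, $P_N$ is the Fourier transform of a finite measure on the Minkowski sum $K_N := \sum_{j=1}^N [0,RL_j] v_j$.

First, we control the supports. For $1 \leq |t_j| \leq |t|$, convexity gives $h(t_j) \leq h(0)+h(t)|t_j|/|t|$, and so $L_j^2 |t|/|t_j| \leq h(0)|t|+h(t) \leq C h(t)$. Hence, for all $(x,y) \in K_N$ and $t \in \R$,
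\[
-x-ty \leq R \sum_{j} L_j \Big(\frac{t}{t_j}-1\Big)_+ \leq c_1 h(t), \qquad c_1 := RC\sum_j \frac{1}{L_j}.
\]
This implies $K_N \subseteq c_1\overline{U}$. Indeed, if $u \notin c_1\overline{U}$, then $a^\top u>c_1\sup_{v \in U} a^\top v$ for some $a \in \R^2$, where necessarily $a_1 \leq 0$. As $h(0)<\infty$, the strict inequality persists if $a_1$ is slightly decreased. After rescaling, we may thus take $a=(-1,-t)$.

Next, we bound the derivatives. For $\xi_1 \neq 0$, let $Q := (1+\Vert \xi \Vert)/|\xi_1|$, so that $Q \geq \max(1,1/|\xi_1|)$, and let $n := |\alpha|$. If $|t_j| \geq 2Q$, then $|v_j^\top \xi| \geq |\xi_1|/2$, and Lemma~\ref{LemmaFactor} gives
\[
|\partial_\alpha(\psi_j-1)(\xi)| \leq C_n L_j^n (L_j|\xi_1|/2)^{-n-1} \leq C_n (2Q)^{n+1}/L_j.
\]
If $|t_j|<2Q$, then
\[
|\partial_\alpha(\psi_j-1)(\xi)| \leq C_n L_j^n \leq C_n h(2Q)^{(n+1)/2}/L_j.
\]
Thus, $\sum_j |\partial_\alpha(\psi_j-1)(\xi)|$ is bounded by a polynomial in $Q$. Since $|\psi_j| \leq 1$, the Leibniz rule shows that $|\partial_\alpha P_N(\xi)|$ is bounded by a polynomial in $Q$ that does not depend on $N$.

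Finally, we choose $\chi \in C^\infty_c((-1,1))$ with $\widehat{\chi}(0) \neq 0$ and define $g_N$ by
\[
\widehat{g_N}(\xi) := \Phi(\ii\xi_1) \widehat{\chi}(\xi_2) P_N(\xi).
\]
Then $g_N$ is supported in $K_N+[0,\infty) \times [-1,1] \subseteq c_1\overline{U}+B_1$. By \eqref{EqPhi}, the sequence $(g_N)$ is bounded in the Schwartz space, so a subsequence converges there to some $g$. This limit is $A$-invisible and supported in $c_1\overline{U}+B_1$. It is non-zero because $|P_N(\xi_1,0)-1| \leq C_0 |\xi_1|^{-1} \sum_j 1/L_j \leq 1/2$ for large $\xi_1$ and all $N$. By (F3), $A$ is deficient.
\end{proof}

\subsubsection{Proof of Theorem~\ref{ThmPlane}}
\label{SecProofPlane}

We rely on two classical descriptions of zero sets. The first is due to Taylor and Williams~\cite{TW} and Nelson~\cite{Nel}, and builds on Carleson~\cite{Car}.

\begin{theorem}[\cite{TW,Nel}]
\label{ThmZero}
For a non-empty set $Z \subseteq \overline{\DD}$, the following are equivalent.
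\begin{enumerate}
\item Some $f \not\equiv 0$ that is holomorphic in $\DD$ and H\"older continuous on $\overline{\DD}$ vanishes on $Z$.
\item Some $f \not\equiv 0$ that is holomorphic in $\DD$ and of class $C^\infty$ on $\overline{\DD}$ vanishes on $Z$.
\item $\sum_{\zeta \in Z} (1-|\zeta|)+\int_{\partial\DD} \log^+(1/\dist(\zeta,Z)) |d\zeta|<\infty$.
\end{enumerate}
\end{theorem}

\begin{theorem}[\cite{BM}, see also \cite{Koo}]
\label{ThmBM}
A set $\Lambda \subseteq \R$ is contained in the zero set of the Fourier transform of a non-zero compactly supported $L^2$-function if and only if $D_{BM}(\Lambda)<\infty$.
\end{theorem}

We first treat the two main model domains.

\begin{proposition}
\label{PropModel}
Let $U=\R \times (0,\infty)$ or $U=(0,\infty)^2$. Then $A$ is universal for $U$ if $E_U(A)=\infty$, and deficient for $U$ otherwise.
\end{proposition}
\begin{proof}
\emph{Step 1: Transfer to the disc.} Let $z=z(\zeta) := (1+\zeta)/(1-\zeta)$, which maps $\overline{\DD}$ onto $\overline{\HH} \cup \{\infty\}$. We define
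\[
Z := \{\pm 1\} \cup
\begin{cases}
\{\zeta \in \overline{\DD}: z(\zeta) \in \ii\Lambda_A\}, & U=\R \times (0,\infty), \\
\{\zeta \in \overline{\DD}: z(\zeta)^2 \in \Lambda_A\}, & U=(0,\infty)^2,
\end{cases}
\]
and claim that $E_U(A)<\infty$ if and only if $Z$ satisfies Theorem~\ref{ThmZero}~(iii). Adding finitely many points to $A$ does not affect the finiteness of \eqref{EqE}. For this step, we may therefore assume that $0,\pi/2 \in A$.

On the half-plane, we have $J=\PP^1$ and $\delta=1$. The relation $z(\zeta)=\ii\tan\theta$ means $\zeta=-e^{-2\ii\theta}$, and the claim follows.

On the quadrant, we have $J=[\pi/2,\pi]$. The relation $z(\zeta)^2=\tan\theta$ matches $\zeta \in (-1,1)$ with $\theta \notin J$, and there $1-|\zeta| \asymp \min(z,1/z) \asymp \sqrt{\delta(\theta)}$. So the two sums are comparable. Since $(z^2+1)/(z^2-1)=(\zeta+1/\zeta)/2$, the same relation matches $\zeta=e^{\pm\ii\omega}$, $\omega \in [0,\pi]$, with the angle $\theta \in J$ given by $\cot(\theta-\pi/4)=\cos\omega$. It follows that
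\[
|d\omega| \asymp \delta(\theta)^{-1/2} |d\theta| \qquad \text{and} \qquad c|\omega-\omega'|^2 \leq |\theta-\theta'| \leq C|\omega-\omega'|.
\]
As $\partial J \subseteq A$, we have $\dist(\theta,A)=\dist(\theta,A \cap J)$ for $\theta \in J$. As $\pm 1 \in Z$ and $Z \cap \DD \subseteq \R$, we have $\dist(\zeta,Z) \asymp \dist(\zeta,Z \cap \partial\DD)$ for $\zeta \in \partial\DD$. Since $Z$ is symmetric under conjugation, the two integrals converge or diverge together.

\emph{Step 2: Universality.} Let $E_U(A)=\infty$, and let $\eta \in \M_\gamma(\overline{U})$ be $A$-invisible. We may assume that $\eta$ is real and $\gamma \leq 1$. For $\lambda>0$ and $u=(x,y) \in \overline{U}$, we put
\[
e_u(\zeta) := (1-\zeta^2)^2 \cdot
\begin{cases}
\exp(-\lambda(\ii x+zy)), & U=\R \times (0,\infty), \\
\exp(-\lambda(x/z+zy)), & U=(0,\infty)^2,
\end{cases}
\]
with $z=z(\zeta)$ and $e_u(\pm 1) := 0$. The exponentials are bounded by one. Since $z'=2(1-\zeta)^{-2}$ and $(1/z)'=-2(1+\zeta)^{-2}$, we have $|e_u| \leq 4$ and $|e_u'| \leq C_\lambda(1+\Vert u \Vert)$ in $\DD$. Hence,
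\[
|e_u(\zeta)-e_u(\zeta')| \leq C_\lambda' (1+\Vert u \Vert)^\gamma |\zeta-\zeta'|^\gamma.
\]
So $f(\zeta) := \int e_u(\zeta) \eta(du)$ is holomorphic in $\DD$ and H\"older continuous on $\overline{\DD}$. For $\zeta \in Z \setminus \{\pm 1\}$, the bounded function $u \mapsto e_u(\zeta)$ depends only on $x+ty$ for some $t \in \Lambda_A$. Thus, $f$ vanishes on $Z$, and $f \equiv 0$ by Step~1 and Theorem~\ref{ThmZero}.

On the quadrant, taking $z>0$ and varying $\lambda$ shows that the Laplace transform of $\eta$ vanishes on $(0,\infty)^2$. On the half-plane, taking $z \in \ii\R$ shows that $\widehat{\eta}(\xi)=0$ for $\xi_1>0$, and hence for all $\xi$ because $\eta$ is real. In both cases, $\eta=0$.

\emph{Step 3: Deficiency.} Let $E_U(A)<\infty$, and let $f$ be as in Theorem~\ref{ThmZero}~(ii). On the half-plane, we choose $0 \neq \chi \in C^\infty_c((0,\infty))$ and define
\[
\widehat{g}(\xi) := \chi(\xi_1) \Phi(\ii\xi_2) f\Big(\frac{\ii\xi_2-\xi_1}{\ii\xi_2+\xi_1}\Big).
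\]
This is a non-zero Schwartz function. It vanishes on $\R A$, because the argument of $f$ corresponds to $z=\ii\xi_2/\xi_1$. For each $\xi_1$, it extends to a bounded holomorphic function of $\ii\xi_2 \in \HH$. Hence, $g$ is supported in $\overline{U}$.

On the quadrant, we define for $z_1,z_2 \in \overline{\HH} \setminus \{0\}$
\[
G(z_1,z_2) := \Phi(z_1) \Phi(z_2) f\Big(\frac{\sqrt{z_2}-\sqrt{z_1}}{\sqrt{z_2}+\sqrt{z_1}}\Big).
\]
The argument of $f$ corresponds to $z=\sqrt{z_2}/\sqrt{z_1} \in \overline{\HH}$ and so lies in $\overline{\DD}$. Since $|\sqrt{z_1}+\sqrt{z_2}| \geq (|z_1|^{1/2}+|z_2|^{1/2})/\sqrt{2}$, every derivative of the last factor is bounded by a polynomial in $|z_1|^{\pm 1}$ and $|z_2|^{\pm 1}$. By \eqref{EqPhi}, the function $G$, extended by zero to $\{z_1z_2=0\}$, is smooth on $\overline{\HH} \times \overline{\HH}$ with rapidly decreasing derivatives. It is holomorphic in each variable and not identically zero. Hence, $\widehat{g}(\xi) := G(\ii\xi_1,\ii\xi_2)$ defines a Schwartz function $g$, which is supported in $[0,\infty)^2$ by the Paley--Wiener theorem and non-zero by the maximum principle. Moreover, $\widehat{g}$ vanishes on both axes and wherever $z^2=\xi_2/\xi_1 \in \Lambda_A$. In both cases, $A$ is deficient by (F3).
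\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmPlane}]
For (i), if $A$ is dense, then the Fourier transform of an invisible measure vanishes by continuity. Otherwise, we take $0 \neq \widehat{g} \in C^\infty_c(\R^2)$ with support outside the closure of $\R A$.

Part (ii) follows from (F5), Theorem~\ref{ThmBM}, and the case $m=2$ of Theorem~\ref{ThmCyl}, which is proven independently below. Here we use that the $L^2$-function in Theorem~\ref{ThmBM} can be made smooth by mollification.

For (iii), assume first that $U$ has finite Hausdorff distance from $C$. An invertible linear map acts on $\PP^1$ as a diffeomorphism and so preserves the finiteness of \eqref{EqE}. By (F1) and (F5), it thus suffices to consider a bounded domain, the half-plane, the quadrant, and the half-strip $(-1,\infty) \times (-1,1)$. The half-plane and the quadrant are covered by Proposition~\ref{PropModel}.

If $U$ is bounded, then $E_U(A)=\# A$. Finite sets are deficient by (F4). If $A$ is infinite and $\eta$ is invisible, then each homogeneous part of the entire function $\widehat{\eta}$ vanishes on infinitely many lines, so $\eta=0$.

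If $U$ is the half-strip, then $J=\{\pi/2\}$, $h(t)=1+|t|$, and $E_U(A) \asymp \sum_{t \in \Lambda_A} (1+|t|)^{-1/2}$. If this sum converges, then $A$ is deficient by Theorem~\ref{ThmThin}~(ii). If it diverges, we may assume after a reflection that its part over $t \geq 0$ diverges. The half-strip lies in a translate of the sector $U' := \{0<y<x\}$, whose arc $J$ consists of $\pi/2$ and the slopes $t \leq -1$. Hence, $E_{U'}(A)=\infty$, so $A$ is universal for $U'$ and, by (F5), for $U$.

It remains to consider the case where $U$ has infinite distance from $C$ and $A$ does not accumulate at $\partial J$. Then $C$ is a ray or a sector of opening less than $\pi$. If $E_U(A)<\infty$, we apply the case already proven to the sum of $C$ and an open ball contained in $U$, and conclude by (F5). Now let $E_U(A)=\infty$. We choose $\varepsilon>0$ such that $\delta \geq 2\varepsilon$ on $A \setminus \partial J$. Where $\delta(\theta) \leq \varepsilon$, we have $\dist(\theta,A) \geq \delta(\theta)$, so this region contributes a finite amount to \eqref{EqE}. Hence, $A \setminus J$ is infinite or $\int_J \log^+(1/\dist(\theta,A)) d\theta=\infty$. In either case, $E_{U'}(A)=\infty$ for a slightly wider open sector $U' \supseteq C \setminus \{0\}$ whose arc lies within distance $\varepsilon$ of $J$. The two linear forms defining $U'$ are positive on $C \setminus \{0\}$ and thus bounded below on $U$. So $U$ lies in a translate of $U'$, and $A$ is universal for $U$ by (F5).
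\end{proof}

\subsubsection{Proof of Example~\ref{ExTable} and Corollary~\ref{CorCW}}

\begin{proof}[Proof of Example~\ref{ExTable}]
We substitute $t=\tan\theta$ in \eqref{EqE}. We have
\[
c \, \frac{\min(1,\dist(t,\Lambda))}{1+t^2} \leq \dist(\theta,A) \leq \dist(t,\Lambda).
\]
Hence, $\ell(t)$ and $\log^+(1/\dist(\theta,A))$ differ by $\mathcal{O}(\log(2+|t|))$, which is integrable against both weights in the table. This proves the table.

The set $\{n^\sigma\}$ is separated if $\sigma \geq 1$, and its density on $[2^j,2^{j+1})$ tends to infinity if $\sigma<1$. For the half-plane, we use that the mean of $\ell$ over a gap of $\Lambda$ of length $r \leq 1$ is $\log(1/r)+\mathcal{O}(1)$. For $\{(\log n)^\sigma\}$, this mean is asymptotic to $t^{1/\sigma}$ near $t \to \infty$. For the Cantor set, the gaps contribute $\mathcal{O}(\sum_j j(2/3)^j)<\infty$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{CorCW}]
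The first statement follows by applying Proposition~\ref{PropDual} to the difference of the two measures. For the second, an invisible function $g$ has integral zero, and we normalize its positive and negative parts.
\end{proof}

\subsection{Proof of results in Section~\ref{SecHigh}}
\label{SecProofHigh}

For the paraboloid, we use the familiar lifting that turns its hyperplane sections into spheres. The relation between vanishing spherical means and zero sets of solutions of the Helmholtz equation is also classical (see, e.g., \cite{AQ}).

\begin{proof}[Proof of Theorem~\ref{ThmCyl}]
Assume first that no non-zero band-limited function vanishes on $\Lambda_A$. Then every entire function $f$ on $\mathbb{C}^{m-1}$ that vanishes on $\Lambda_A$ and satisfies
\begin{equation}
\label{EqType}
|f(t)| \leq C e^{\tau \Vert \im t \Vert} \qquad \text{for some } C,\tau>0
\end{equation}
is zero, because its product with any band-limited function is band-limited by the Paley--Wiener theorem. Let $\eta$ be a real $A$-invisible measure on $\overline{U}$.

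On the cylinder, $f(t) := \widehat{\eta}(\tau,\tau t)$ is such a function for each $\tau>0$. Hence, $\eta=0$.

On the paraboloid, we define for $t \in \mathbb{C}^{m-1}$ and $(x,y) \in \overline{U}$
\[
Q_t(x,y) := x+t^\top y+\tfrac{1}{4} t^\top t = w^\top w, \qquad w := \Big(\sqrt{x-\Vert y \Vert^2},\, y+\tfrac{t}{2}\Big) \in \mathbb{C}^m.
\]
Then
\[
2\big(\im\sqrt{Q_t}\big)^2 = |Q_t|-\re Q_t \leq \Vert w \Vert^2-\Vert \re w \Vert^2+\Vert \im w \Vert^2 = 2\Vert \im w \Vert^2.
\]
Hence, for each $\tau>0$, the function $f(t) := \int \cos\big(\tau\sqrt{Q_t}\big) d\eta$ is entire and satisfies \eqref{EqType}. It vanishes on $\Lambda_A$, since the integrand is a function of $x+t^\top y$. So $f \equiv 0$. For every real $t$, the image of $\eta$ under $\sqrt{Q_t}$ is therefore a measure on $[0,\infty)$ with vanishing cosine transform. Thus, $\eta_{(1,t)}=0$ for all real $t$, and $\eta=0$.

Conversely, let $f \neq 0$ be band-limited and vanish on $\Lambda_A$. By (F4), we may ignore the directions $[(0,a')]$. On the cylinder, we take $\widehat{g}(\xi_1,\xi') := \chi(\xi_1) f(\xi'/\xi_1)$ with $0 \neq \chi \in C^\infty_c((1,2))$. Then $g$ is a non-zero invisible Schwartz function supported in $\{\Vert y \Vert \leq R\}$ for some $R$, and (F3) applies.

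On the paraboloid, we write $f(t)=\int \kappa(\xi') e^{-\ii t^\top \xi'/2} d\xi'$ with $\kappa$ smooth and compactly supported in $\{\Vert \xi' \Vert<\sigma\}$. We choose $0 \neq \chi \in C^\infty_c((\sigma,\infty))$ and define
\[
g_0(r,y) := \iint \chi(\tau) \kappa(\xi') e^{\ii y^\top \xi'} \cos\Big(r\sqrt{\tau^2-\Vert \xi' \Vert^2}\Big) d\xi' d\tau, \qquad (r,y) \in \R \times \R^{m-1}.
\]
The substitution $\xi_1=\pm\sqrt{\tau^2-\Vert \xi' \Vert^2}$ shows that $\widehat{g_0}$ is smooth, compactly supported, and non-zero. Let $\eta$ be the image of $g_0$ under $(r,y) \mapsto (r^2+\Vert y \Vert^2,y)$. This is a measure on $\overline{U}$ with finite moments of all orders. It is non-zero, because $g_0$ is even in $r$ and the map is injective on $\{r \geq 0\}$. For $\lambda>0$ and real $t$, the formula for the Fourier transform of a Gaussian gives
\[
\int e^{-\lambda Q_t} d\eta = \iint e^{-\lambda(r^2+\Vert y+t/2 \Vert^2)} g_0(r,y) \, dr \, dy = \Big(\frac{\pi}{\lambda}\Big)^{m/2} f(t) \int \chi(\tau) e^{-\tau^2/(4\lambda)} d\tau.
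\]
For $t \in \Lambda_A$, this vanishes for all $\lambda>0$, so $\eta_{(1,t)}=0$ by uniqueness of the Laplace transform. Now (F3) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmRev}]
Let $A_0$ be universal for $V$, and let $\eta \in \M_\gamma(\overline{U})$ be $A$-invisible. For a unit vector $e \in \R^{m-1}$, the image of $\eta$ under $(x,y) \mapsto (x,e^\top y)$ lies in $\M_\gamma(\overline{V})$, since $V$ is convex and symmetric. Its Fourier transform $\widehat{\eta}(\xi_1,se)$ vanishes for $(\xi_1,s) \in \R A_0$, and hence everywhere. As $e$ is arbitrary, $\eta=0$.

Now let $g_0 \neq 0$ be an $A_0$-invisible Schwartz function supported in $\overline{V}$. Its even and odd parts in the second variable are also invisible and supported in $\overline{V}$. Passing to the even part, or to the derivative of the odd part in that variable, we may assume that $g_0$ is even in it. We define $\widehat{g}(\xi_1,\xi') := \widehat{g_0}(\xi_1,\Vert \xi' \Vert)$. If $F(\xi_1,s)$ is a Schwartz function that is even in $s$, then so is $s^{-1}\partial_s F$, and
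\[
\partial_{\xi_j} \big[F(\xi_1,\Vert \xi' \Vert)\big] = \xi_j \, (s^{-1}\partial_s F)(\xi_1,\Vert \xi' \Vert), \qquad j \geq 2.
\]
By induction, $g$ is a Schwartz function, and it is clearly non-zero and $A$-invisible. By the Fourier slice theorem, the integral of $g(x,\cdot)$ over the hyperplane $\{e^\top y=s\}$ equals $g_0(x,s)$. Helgason's support theorem \cite[Chapter~I, Theorem~2.6]{Hel} states that a Schwartz function vanishes outside a ball if its integrals over all hyperplanes missing the ball vanish. Applied to each $g(x,\cdot)$, it shows that $g$ is supported in $\overline{U}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{CorOrthant}]
Assume that all sums diverge, and let $\eta \in \M_\gamma(\overline{U})$ be $A$-invisible. For fixed $t_i \in \Lambda_i$, $i \geq 3$, the image of $\eta$ under $u \mapsto (u_1+\sum_{i \geq 3} t_iu_i,u_2)$ is a measure on $[0,\infty)^2$ that is invisible for the slopes in $\Lambda_2$. By Example~\ref{ExTable}, it is zero. So $\eta$ remains invisible if $\Lambda_2$ is replaced by $(0,\infty)$. Repeating this for the other indices, we find that the Laplace transform of $\eta$ vanishes on $(0,\infty)^m$. Hence, $\eta=0$.

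If the sum for $\Lambda_i$ converges, let $g_0$ be a corresponding invisible function on the quadrant. Then $g(u) := g_0(u_1,u_i) \prod_{j \neq 1,i} \chi(u_j)$, with real $0 \neq \chi \in C^\infty_c((0,\infty))$, shows that $A$ is deficient.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{PropGamma}]
We apply Proposition~\ref{PropDual}. Let $\gamma \geq 3$, and suppose that $0 \neq \eta \in \M_\gamma(\overline{U})$ is $A$-invisible. For some $\tau \neq 0$, the function $F(s,t) := \widehat{\eta}(\tau,\tau s,\tau t)$ is not identically zero. It is entire in $t$, every $\partial_t^j F$ is of class $C^3$, and $F(s,\phi(s))=0$ for all $s$. Hence, there is a smallest $j \geq 1$ such that $\partial_t^j F(s_0,\phi(s_0)) \neq 0$ for some $s_0$. Then $\partial_t^{j-1}F$ vanishes on the graph of $\phi$. The implicit function theorem, applied to its real or imaginary part, shows that $\phi$ is of class $C^3$ near $s_0$. This is a contradiction.

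Now let $\gamma<1$. We choose non-zero $\chi_1 \in C^\infty_c((0,\infty) \times \R)$ and $\chi_2 \in C^\infty_c((0,1))$, and define
\[
\widehat{g}(\xi) := \chi_1(\xi_1,\xi_2) \big(\xi_3-\xi_1\phi(\xi_2/\xi_1)\big) \widehat{\chi_2}(\xi_3).
\]
Then $g \neq 0$ is a sum of two products $g_1(u_1,u_2)g_2(u_3)$ with $\widehat{g_1} \in C^2_c(\R^2)$ and $g_2 \in C^\infty_c((0,1))$. By Plancherel's theorem, $(1+\Vert \cdot \Vert)^2 g_1 \in L^2(\R^2)$. Since $\gamma<1$, the Cauchy--Schwarz inequality gives $(1+\Vert \cdot \Vert)^\gamma g_1 \in L^1(\R^2)$. Thus, $g \in \M_\gamma(\overline{U})$, and $\widehat{g}$ vanishes on $\R A$.
\end{proof}

\end{document}
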